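\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\tta}{\boldsymbol{\theta}}
\newcommand{\est}[1]{\widetilde{\boldsymbol{\theta}}_{#1}}
\newcommand{\ad}{\widehat{\boldsymbol{\theta}}}
\newcommand{\PPsi}{\boldsymbol{\Psi}}
\newcommand{\SSigma}{\boldsymbol{\Sigma}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

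\title{Pointwise adaptation under misspecified noise:\\
A short proof of the oracle bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with Lepski's method in heteroscedastic Gaussian
regression, when its thresholds are calibrated with inexact noise
variances. An oracle bound for this situation was obtained by Serdyukova
(2012). We prove it by passing to coordinates that are independent under
both the true law and the law used for calibration. The matrix analysis
of the original proof is then replaced by one integral on the real line,
and homogeneous errors no longer form a separate case. The argument needs
fewer assumptions and gives smaller constants. In particular, for a sample
of size $n$, the admissible relative error in the variances increases from
order $(\log n)^{-1}$ to order $(\log n)^{-1/2}$.
\end{abstract}

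\tableofcontents

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
  \YY=\ff+\Sigma_0^{1/2}\boldsymbol{\varepsilon},
  \qquad \boldsymbol{\varepsilon}\sim\NN(0,I_n),
\end{equation}
where $\ff=(f(X_1),\dots,f(X_n))^\top$ lists the values of an unknown
function at deterministic design points and
$\Sigma_0=\diag(\sigma_{0,1}^2,\dots,\sigma_{0,n}^2)$ is unknown too. To
estimate $f$ at a point $x$, the statistician acts near $x$ as if
\begin{equation}\label{working}
  \YY\sim\NN(\PPsi^\top\tta,\Sigma),\qquad \tta\in\RR^p,
\end{equation}
with a known $p\times n$ matrix $\PPsi$ and a known matrix
$\Sigma=\diag(\sigma_1^2,\dots,\sigma_n^2)\succ0$. Both the mean and the
covariance in \eqref{working} may be wrong. We write $\PP$, $\EE$ for
probability and expectation under \eqref{model}, and $\PP_{\tta,\Sigma}$,
$\EE_{\tta,\Sigma}$ for those under \eqref{working}.

Fitting \eqref{working} in $K$ windows around $x$ gives $K$ estimators.
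A rule for choosing among them by pairwise comparisons is due to Lepski
\cite{Lep}, and its local likelihood version to Katkovnik and Spokoiny
\cite{KS}. In the propagation approach of \cite{KS} and of Spokoiny and
Vial \cite{SV}, the thresholds of the rule are tuned on pure noise with
known law. Serdyukova \cite[Theorem~3.3]{S}, see also \cite{Sthesis},
proved that an oracle bound persists when the tuning is done with $\Sigma$
in place of $\Sigma_0$. This is the theorem proved below.

The difficulty is to carry a moment bound from \eqref{working} over to
\eqref{model}. In \cite{S}, the two joint covariance matrices of the first
$k$ estimators are written with Kronecker products and compared. The
second moment of the $pk$-dimensional likelihood ratio is then expressed
through these non-commuting matrices, and its two determinant factors and
its exponent are estimated one at a time. A second calculation gives a
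better exponent for homogeneous errors. We know of no later simplification
of this proof.

We work in the space of observations instead. The first $k$ estimators
depend on the standardized data only through a projection on a subspace
of dimension at most $pk$, and the modeling bias of \cite{S} is the squared
length of the projected mean. On this subspace the working covariance is
the identity. The principal axes of the true covariance therefore make
both laws product measures, and it remains to complete a square in one
variable. The only tools are the spectral theorem and the Cauchy--Schwarz
inequality; no lemma from \cite{S} is used.

Three elementary steps are kept from \cite{SV} and \cite{S}: shift
invariance, the change of measure by the Cauchy--Schwarz inequality, and
the distinction between stopping before and after the oracle index.
Reducing two Gaussian laws to product measures is a classical device,
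familiar from the Feldman--H\'ajek dichotomy \cite{Feldman,Hajek}. The
scalar integral is also well known: its logarithm is the R\'enyi divergence
of order two between normal laws, see \cite{vEH}. The contribution of this
note is to show that these devices replace all the matrix estimates in the
proof of the oracle bound, and that they improve the result. A related
approach to unknown noise is bootstrap calibration \cite{SW}, where
Gaussian laws are compared through Pinsker's inequality.

\section{Estimation procedure}

The estimators, the selection rule and the calibration are those
of~\cite{S}.

\subsection{Local parametric estimation}

The $i$th column $\Psi_i$ of $\PPsi$ consists of the values of $p$ basis
functions at $X_i-x$. The $k$th window, $k=1,\dots,K$, is described by
weights $w_{k,i}\in[0,1]$. Put
\[
  \WW_k\eqdef\diag\big(w_{k,1}/\sigma_1^2,\dots,w_{k,n}/\sigma_n^2\big),
  \qquad \BB_k\eqdef\PPsi\WW_k\PPsi^\top .
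\]
Our only requirement on the windows is that the fits are well defined:
\begin{description}
\item[(B)] \emph{The matrices $\BB_1,\dots,\BB_K$ are positive definite.}
\end{description}
The weighted least squares estimator in the $k$th window is
\begin{equation}\label{estimator}
  \est{k}\eqdef D_k\YY,\qquad D_k\eqdef\BB_k^{-1}\PPsi\WW_k .
\end{equation}
Since $D_k\PPsi^\top=I_p$, for every $\tta\in\RR^p$ we have
\begin{equation}\label{shift}
  \est{k}-\tta=D_k(\YY-\PPsi^\top\tta).
\end{equation}
We write $\|v\|_k^2\eqdef v^\top\BB_kv$, and keep $\|\cdot\|$ for the
Euclidean norm.

\subsection{Adaptive selection of the scale}

Given thresholds $\z_1,\dots,\z_{K-1}\ge0$, let
\begin{equation}\label{rule}
  \widehat k\eqdef\max\big\{k\le K:\ \|\est{l}-\est{m}\|_l^2\le\z_l
  \ \text{ for all }1\le l<m\le k\big\}.
\end{equation}
The adaptive estimator is $\ad\eqdef\est{\widehat k}$, and its value after
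$k$ steps is $\ad_k\eqdef\est{\min\{k,\widehat k\}}$. The rule does not
involve $\z_K$, and we set $\z_K=0$.

\begin{definition}[Propagation conditions (PC)]
Fix $r>0$ and $\alpha\in(0,1]$, and let
$C(p,r)=2^r\Gamma(r+p/2)/\Gamma(p/2)$ be the $r$th moment of the
$\chi^2_p$ law. The thresholds satisfy {\rm(PC)} if
\begin{equation}\label{PC}
  \EE_{0,\Sigma}\|\est{k}-\ad_k\|_k^{2r}\le\alpha\,C(p,r),
  \qquad k=2,\dots,K.
\end{equation}
\end{definition}
Inequality \eqref{PC} holds for $k=1$ as well, because $\ad_1=\est{1}$.

\section{Theoretical study}

The quality of the working variances is described by the following
condition, which is Assumption (A3) of \cite{S}:
\begin{description}
\item[(V)] \emph{For some $\delta\in[0,1)$ and all $i\le n$,
$\ |\sigma_{0,i}^2/\sigma_i^2-1|\le\delta$.}
\end{description}

\subsection{The nearly parametric case: propagation}

Fix any $\tta\in\RR^p$. Stack $\est{1}-\tta,\dots,\est{k}-\tta$ into one
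vector $U_k\in\RR^{pk}$. Let $b(k)\eqdef\EE\,U_k$, and let $\SSigma_k$ be
the covariance matrix of $U_k$ under $\PP_{\tta,\Sigma}$. As in \cite{SV}
and \cite{S}, the \emph{modeling bias} is
\begin{equation}\label{bias}
  \Delta(k)\eqdef b(k)^\top\SSigma_k^{-1}b(k).
\end{equation}
In \cite{S} the matrix $\SSigma_k$ is assumed to be nonsingular. We also
allow it to be singular, and then $\SSigma_k^{-1}$ denotes the
Moore--Penrose inverse. Put
\begin{equation}\label{Q}
  Q_k\eqdef(1-\delta^2)^{-pk/4}
  \exp\Big\{\frac{\Delta(k)}{2(1-\delta)}\Big\}.
\end{equation}

\begin{theorem}[Propagation property]\label{propagation}
Under {\rm(B)}, {\rm(V)} and {\rm(PC)}, for every $k\le K$,
\[
  \EE\|\est{k}-\tta\|_k^r\le C(p,r)^{1/2}\,Q_k,
  \qquad
  \EE\|\est{k}-\ad_k\|_k^r\le\big(\alpha C(p,r)\big)^{1/2}Q_k .
\]
\end{theorem}
See Section~\ref{proof-propagation} for the proof.

\subsection{The nonparametric case: the oracle result}

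For a constant $\Delta\ge\Delta(1)$, the \emph{oracle index} is
\[
  k^*\eqdef\max\{k\le K:\ \Delta(k)\le\Delta\}.
\]

\begin{theorem}[Oracle bound]\label{oracle}
Under {\rm(B)}, {\rm(V)} and {\rm(PC)},
\begin{equation}\label{oracle-bound}
  \EE\|\est{k^*}-\ad\|_{k^*}^r\le\z_{k^*}^{r/2}
  +\big(\alpha C(p,r)\big)^{1/2}(1-\delta^2)^{-pk^*/4}
  \exp\Big\{\frac{\Delta}{2(1-\delta)}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}\emph{The original statement follows.}
Theorem~3.3 of \cite{S} bounds the same expectation by
\begin{equation}\label{original}
  \z_{k^*}^{r/2}+\big(\alpha C(p,r)\big)^{1/2}
  (1+\delta)^{pk^*/4}(1-\delta)^{-3pk^*/4}
  \exp\Big\{\varphi(\delta)\frac{\Delta}{2(1-\delta)}\Big\},
\end{equation}
where $\varphi(\delta)=1$ for homogeneous errors and
$\varphi(\delta)=2(1+\delta)(1-\delta)^{-2}-1$ otherwise. In both cases
$\varphi(\delta)\ge1$, and
\begin{equation}\label{ratio}
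  \frac{(1+\delta)^{pk/4}(1-\delta)^{-3pk/4}}{(1-\delta^2)^{-pk/4}}
  =\Big(\frac{1+\delta}{1-\delta}\Big)^{pk/2}\ge e^{pk\delta}\ge1 .
\end{equation}
Hence \eqref{oracle-bound} implies the bound \eqref{original}. In the same
way, Theorem~\ref{propagation} implies Theorem~3.2 of \cite{S}. The rank
and nesting conditions (A1), (A2) of \cite{S} give
$\BB_k\succeq\BB_1\succ0$, and so (B). The growth condition (A4) and the
condition $\SSigma_K\succ0$ imposed there are not needed.
\end{remark}

\begin{remark}\label{tolerance}\emph{Admissible error in the variances.}
We have
\[
  (1-\delta^2)^{-pk^*/4}\le\exp\Big\{\frac{pK\delta^2}{4(1-\delta^2)}\Big\}.
\]
A geometric grid of bandwidths in $[1/n,1]$ has $K=O(\log n)$ elements.
For fixed $p$, $r$ and $\Delta$, the second term of \eqref{oracle-bound}
thus stays bounded as $n\to\infty$ if $\delta=O\big((\log n)^{-1/2}\big)$.
By \eqref{ratio}, when $k^*\asymp\log n$ and $\alpha$ is fixed, the second
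term of \eqref{original} stays bounded only if $\delta=O(1/\log n)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Let $k=k^*$. If $\widehat k\le k$, then $\ad=\ad_k$. If $\widehat k>k$,
then $\|\est{k}-\ad\|_k^2\le\z_k$ by \eqref{rule} with $l=k$ and
$m=\widehat k$. In either case
\[
  \|\est{k}-\ad\|_k^r\le\z_k^{r/2}+\|\est{k}-\ad_k\|_k^r .
\]
Take expectations, and use Theorem~\ref{propagation} and
$\Delta(k^*)\le\Delta$.
\end{proof}

\section{Appendix}

\subsection{Change of measure in independent coordinates}

\begin{lemma}\label{transfer}
Under {\rm(B)} and {\rm(V)}, for every Borel function
$g:\RR^{pk}\to[0,\infty)$,
\[
  \EE\,g(U_k)\le Q_k\,\big(\EE_{\tta,\Sigma}\,g(U_k)^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Coordinates.} The vector $\eta=\Sigma^{-1/2}(\YY-\PPsi^\top\tta)$ has
law $\NN(0,I_n)$ under $\PP_{\tta,\Sigma}$ and law $\NN(\mu,\Lambda)$ under
$\PP$, where $\mu=\Sigma^{-1/2}(\ff-\PPsi^\top\tta)$ and
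$\Lambda=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. By \eqref{shift},
$U_k=M\eta$, where $M$ is the $pk\times n$ matrix obtained by stacking
$D_1\Sigma^{1/2},\dots,D_k\Sigma^{1/2}$. Let $V\subset\RR^n$ be the row
space of $M$, and let $\Pi=M^\top(MM^\top)^{-1}M$ be the orthogonal
projector onto it. Since $b(k)=M\mu$ and $\SSigma_k=MM^\top$,
\begin{equation}\label{projection}
  \Delta(k)=\mu^\top\Pi\mu=\|\Pi\mu\|^2 .
\end{equation}

Choose an orthonormal basis $v_1,\dots,v_s$ of $V$, $s\le pk$, that
diagonalizes the quadratic form $v\mapsto v^\top\Lambda v$ on $V$. Put
$\xi_j=v_j^\top\eta$, $\beta_j=v_j^\top\mu$ and
$\tau_j=v_j^\top\Lambda v_j-1$. Under both laws the $\xi_j$ are jointly
Gaussian and uncorrelated, hence independent, with
\[
  \xi_j\sim\NN(0,1)\ \text{ under }\PP_{\tta,\Sigma},\qquad
  \xi_j\sim\NN(\beta_j,1+\tau_j)\ \text{ under }\PP .
\]
Here $|\tau_j|\le\delta$ by (V), and $\sum_j\beta_j^2=\Delta(k)$ by
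\eqref{projection}. Also $U_k=M\Pi\eta=\sum_j\xi_jMv_j$ is a function of
$\xi_1,\dots,\xi_s$.

\emph{One integral.} Let $\phi$ be the standard normal density and
$q_{\beta,\tau}$ the density of $\NN(\beta,1+\tau)$, $|\tau|<1$. The
identity
\[
  \frac{t^2}{2}-\frac{(t-\beta)^2}{1+\tau}
  =\frac{\beta^2}{1-\tau}
   -\frac{1-\tau}{2(1+\tau)}\Big(t-\frac{2\beta}{1-\tau}\Big)^2
\]
gives
\[
  \int_{\RR}\frac{q_{\beta,\tau}(t)^2}{\phi(t)}\,dt
  =\frac{1}{\sqrt{2\pi}\,(1+\tau)}
   \int_{\RR}e^{t^2/2-(t-\beta)^2/(1+\tau)}\,dt
  =\frac{e^{\beta^2/(1-\tau)}}{\sqrt{1-\tau^2}} .
\]
By the Cauchy--Schwarz inequality and independence,
\[
  \big(\EE\,g(U_k)\big)^2
  =\Big(\EE_{\tta,\Sigma}\Big[g(U_k)\prod_{j=1}^s
     \frac{q_{\beta_j,\tau_j}(\xi_j)}{\phi(\xi_j)}\Big]\Big)^2
  \le\EE_{\tta,\Sigma}\big[g(U_k)^2\big]
     \prod_{j=1}^s\frac{e^{\beta_j^2/(1-\tau_j)}}{(1-\tau_j^2)^{1/2}} .
\]
The last product is at most
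$(1-\delta^2)^{-pk/2}e^{\Delta(k)/(1-\delta)}=Q_k^2$.
\end{proof}

\begin{remark}\emph{Sharpness.}
If $\Sigma_0=(1+\delta)\Sigma$ and $\SSigma_k\succ0$, then $s=pk$ and all
$\tau_j$ equal $\delta$. Taking for $g$ the likelihood ratio of $U_k$ gives
equality throughout, so the constant of the lemma cannot be lowered. This
concerns arbitrary $g$. We do not claim that the order $(\log n)^{-1/2}$
in Remark~\ref{tolerance} is necessary for the particular loss in
\eqref{oracle-bound}.
\end{remark}

\begin{remark}\emph{Correlated errors.}
Condition (V) is used only to get $|\tau_j|\le\delta$. The lemma and both
theorems therefore hold for every covariance matrix $\Sigma_0$, diagonal or
not, with $(1-\delta)\Sigma\preceq\Sigma_0\preceq(1+\delta)\Sigma$.
\end{remark}

\subsection{Proof of the propagation property}\label{proof-propagation}

\begin{proof}[Proof of Theorem~\ref{propagation}]
By Lemma~\ref{transfer}, it suffices to check that each of the two losses
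is a function of $U_k$ and to bound its second moment under
$\PP_{\tta,\Sigma}$.

The vector $\est{k}-\tta$ is the last block of $U_k$. Under
$\PP_{\tta,\Sigma}$, the vector $\BB_k^{1/2}(\est{k}-\tta)$ is centered
Gaussian with covariance
\[
  R=\BB_k^{-1/2}\PPsi\WW_k\Sigma\WW_k\PPsi^\top\BB_k^{-1/2}\preceq I_p,
\]
because $w_{k,i}^2\le w_{k,i}$. It has the law of $R^{1/2}\zeta$ with
$\zeta\sim\NN(0,I_p)$, and $\|R^{1/2}\zeta\|\le\|\zeta\|$. Hence
$\EE_{\tta,\Sigma}\|\est{k}-\tta\|_k^{2r}\le C(p,r)$, which yields the
first bound.

The index $\min\{k,\widehat k\}$ is the output of \eqref{rule} with $K$
replaced by $k$. So $\est{k}-\ad_k$ is a Borel function of the differences
$\est{l}-\est{m}$, $l,m\le k$, and hence of $U_k$. By \eqref{shift}, these
differences do not change when $\YY$ is replaced by $\YY-\PPsi^\top\tta$.
Therefore, by \eqref{PC},
\[
  \EE_{\tta,\Sigma}\|\est{k}-\ad_k\|_k^{2r}
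  =\EE_{0,\Sigma}\|\est{k}-\ad_k\|_k^{2r}\le\alpha\,C(p,r),
\]
which yields the second bound.
\end{proof}

\begin{thebibliography}{9}

\bibitem{vEH}
van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and
Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}
\textbf{60:7} 3797--3820.

\bibitem{Feldman}
Feldman, J. (1958). Equivalence and perpendicularity of Gaussian
processes. \emph{Pacific J. Math.} \textbf{8} 699--708.

\bibitem{Hajek}
H\'ajek, J. (1958). On a property of normal distributions of any
stochastic process. (Russian) \emph{Czechoslovak Math. J.} \textbf{8}
610--618.

\bibitem{KS}
Katkovnik, V. and Spokoiny, V. (2008). Spatially adaptive estimation via
fitted local likelihood techniques. \emph{IEEE Trans. Signal Process.}
\textbf{56:3} 873--886.

\bibitem{Lep}
Lepskii, O. V. (1990). A problem of adaptive estimation in Gaussian white
noise. \emph{Theory Probab. Appl.} \textbf{35:3} 454--466.

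\bibitem{Sthesis}
Serdyukova, N. (2010). \emph{Adaptive estimation in regression and
complexity of approximation of random fields.} Dissertation,
Humboldt-Universit\"at zu Berlin. arXiv:1208.2929.

\bibitem{S}
Serdyukova, N. (2012). Spatial adaptation in heteroscedastic regression:
Propagation approach. \emph{Electron. J. Stat.} \textbf{6} 861--907.
arXiv:0912.4489.

\bibitem{SV}
Spokoiny, V. and Vial, C. (2009). Parameter tuning in pointwise adaptation
using a propagation approach. \emph{Ann. Statist.} \textbf{37:5B}
2783--2807.

\bibitem{SW}
Spokoiny, V. and Willrich, N. (2015). Bootstrap tuning in ordered model
selection. arXiv:1507.05034.

\end{thebibliography}
\end{document}
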